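\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{specification}[theorem]{Problem specification}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}

\begin{document}

\title{Per-Object Padding under Monotone Constraints: Minimum Rényi-min Leakage in Linear Time and Exact Tie-Breaking in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encryption does not hide the size of a file, so servers pad their files within prescribed limits. Simon, Petrui, Pinzón and Palamidessi find a deterministic padding scheme of minimum Rényi-min leakage for $n$ files in $O(n^3)$ time. They leave open how to select an optimal scheme of least bandwidth or least Shannon leakage. We work in their setting, where the files are sorted and both ends of the allowed size ranges are non-decreasing, and we count arithmetic operations at unit cost. We find an optimal deterministic scheme in $O(n)$ time. Among all optimal deterministic schemes, we find one of least bandwidth in $O(N\log N)$ time and one of least Shannon leakage in $O(N^2\log N)$ time, where $N$ is the number of allowed file--size pairs. For randomized schemes, we reduce the bandwidth question to a minimum-cost flow on $O(N)$ arcs. Finally, we treat deterministic padding with arbitrary ranges. With polynomially bounded integer access counts, it can be solved in truly subcubic time using recent min-plus product algorithms. It also encodes minimum-weight $3k$-clique on $\nu$ vertices with $O(\nu^k)$ files, for every fixed $k\ge2$.
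\end{abstract}

\section{Introduction}

We study how fast a server can compute the padding that best hides which of its files a client downloads.

An eavesdropper who knows the catalogue of the server can often recognize an encrypted file from its size. Padding gives several files the same size, at the price of extra traffic, so each file is given a range of sizes to which it may be padded. Within these ranges the server wants to minimize the probability that the eavesdropper guesses the file in one try. This amounts to minimizing Rényi-min leakage~\cite{Smi09}.

Simon, Petrui, Pinzón and Palamidessi~\cite{SPPP22} posed this problem for \emph{monotone} ranges, whose two endpoints are non-decreasing along the sorted list of files. Such ranges arise when every file may grow by the same factor. Let $n$ be the number of files and $N$ the total length of the ranges, which can be of order $n^2$. Their algorithm \texttt{PopRe} finds an optimal deterministic scheme in $O(nN)$ time, and it timed out on their dataset of $423{,}450$ files. There are often many optimal schemes. They give heuristics for choosing among them by bandwidth or Shannon leakage, and leave exact algorithms to future work.

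For monotone ranges and deterministic schemes, with unit-cost arithmetic, we prove the following.
\begin{itemize}
\item Rényi-min leakage can be minimized in $O(n)$ time, which is optimal (Theorem~\ref{thm:linear}). Shannon leakage, and Arimoto's leakage of any finite positive order, can be minimized in $O(n\log n)$ time (Theorem~\ref{thm:alpha}).
\item Among all Rényi-min optimal schemes, one of least bandwidth can be found in $O(N\log N)$ time (Theorem~\ref{thm:band}). Even this is a smaller bound than that of \texttt{PopRe}.
\item Among all Rényi-min optimal schemes, one of least Shannon leakage can be found in $O(N^2\log N)$ time (Theorem~\ref{thm:shannon}).
\end{itemize}
The last two results rest on a description of \emph{all} optimal schemes. No range contains more than three of the sizes in use. When it contains three, the middle one receives a file more frequent than any file sent to the other two.

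We also solve the bandwidth question for randomized schemes (Theorem~\ref{thm:prp}). Section~\ref{sec:general} drops monotonicity. There we go below the known cubic bound for polynomially bounded integer access counts, and give a reduction showing that a linear bound would have strong consequences.

\section{Related Works}

The model comes from Reed and Reiter~\cite{RR23}. They prove that deterministic schemes of minimum Shannon leakage are non-decreasing, and deduce an $O(n^2)$ algorithm. The paper closest to ours is~\cite{SPPP22}, which replaces Shannon leakage by Rényi-min leakage. Wu, Wagner and Suh~\cite{WWS20} use linear programming to trade cost against maximal leakage, which is Rényi-min leakage for a uniform prior.

Deterministic padding is a clique partition problem in an interval graph. Finke, Jost, Queyranne and Seb\H{o}~\cite{FJQS08} solve the Rényi-min case for arbitrary ranges in $O(n^3)$ time, in the language of batch scheduling. Gijswijt, Jost and Queyranne~\cite{GJQ07} give a polynomial dynamic program for a class of submodular costs that also contains entropy. We know of no better earlier bound for the Rényi-min case, and of no earlier polynomial algorithm for the two deterministic tie-breaking problems.

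Several of our tools are borrowed. The linear algorithm combines an analogue of the monotonicity property of~\cite{RR23} with a recurrence that Jin, Zhang and Zhang~\cite{JZZ22} evaluate in linear time for sequence partitioning under a knapsack constraint. Our contribution there is the reduction. Speeding up dynamic programs with concave costs is classical~\cite{GG89}, and so is the duality between flows and convex costs on differences~\cite{AHO03}. Section~\ref{sec:general} uses Valiant's parsing recursion~\cite{Val75} and the subcubic shortest path algorithm of Alman and Vassilevska Williams~\cite{AV26}. Its reduction splits a clique into three tuples, as in~\cite{NP85} and in the hardness proofs for parsing~\cite{ABV15} and tree edit distance~\cite{BGMW18}.

\section{Problem formalization}

The files form the set $E=[1..n]$, in order of size. The secret is the requested file $X$, and $\mathbb P(X=i)=p_i>0$ is the \emph{frequency} of file $i$. Files that are never requested can be ignored. The output sizes are $0<z_1<\dots<z_m$, and their indices are called \emph{columns}. A \emph{scheme} $f$ sends each file $i$ to a column in its \emph{range} $[l_i..r_i]$. We assume that every column lies in some range, so that
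\[
N=\sum_i(r_i-l_i+1)\ge\max(n,m).
\]
In the notation of~\cite{SPPP22}, $N=n\bar m$. For a vector $q$ and a set $B$ of files, we write $q(B)=\sum_{i\in B}q_i$.

\subsection{Leakage functions}

The best single guess of the eavesdropper succeeds with probability
\[
V(f)=\sum_y\max_i\, p_i\,\mathbb P(f(i)=y).
\]
Rényi-min leakage equals $\log_2(V(f)/\max_ip_i)$, so we minimize $V$. If $f$ is deterministic, let $B_y=f^{-1}(y)$. The \emph{height} of column $y$ is the largest frequency in $B_y$, or $0$ if $B_y$ is empty. Then $V(f)$ is the sum of the heights.

Our other objectives for deterministic schemes are \emph{concave costs}, that is, functions
\[
\Phi(f)=\sum_y\phi_y(q(B_y)),\qquad \phi_y(x)=\phi(x)+\beta z_yx.
\]
Here $q_i>0$, $\beta\ge0$, and $\phi$ is concave and non-decreasing on $[0,\infty)$ with $\phi(0)=0$. In the examples below, $\phi$ is continued as a constant beyond $q(E)$.

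\emph{Bandwidth}, the expected output size, is the case $q=p$, $\phi=0$, $\beta=1$. \emph{Shannon leakage} is, up to an additive constant, the case $q=p$, $\phi(x)=x\log_2(e/x)$, $\beta=0$. For $\alpha\in(0,\infty)\setminus\{1\}$, Arimoto's leakage of order $\alpha$ is
\[
\mathbb H_\alpha(X)+\frac{\alpha}{\alpha-1}\log_2\sum_y\Big(\sum_{i\in B_y}p_i^\alpha\Big)^{1/\alpha},
\]
where $\mathbb H_\alpha$ is Rényi entropy. It is an increasing function of a concave cost with $q_i=p_i^\alpha$ and $\beta=0$. Take $\phi(x)=x^{1/\alpha}$ if $\alpha>1$, and $\phi(x)=Cx-x^{1/\alpha}$ with $C$ large enough if $\alpha<1$.

The \emph{window} of column $y$ is $W_y=\{i: l_i\le y\le r_i\}$. A \emph{cover} is a list of pairs $(B,y)$, with $B\subseteq W_y$, whose sets have union $E$.

\begin{proposition}\label{prop:cover}
Every cover yields a deterministic scheme $f$ with
\[
V(f)\le\sum_{(B,y)}\max_{i\in B}p_i,\qquad \Phi(f)\le\sum_{(B,y)}\phi_y(q(B)).
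\]
\end{proposition}
\begin{proof}
Send each file to the column of one set that contains it. Both $\max_{i\in B}p_i$ and $\phi_y(q(B))$ are monotone and subadditive in $B$.
\end{proof}

\begin{proposition}\label{prop:tangent}
For each column $y$ used by a deterministic scheme $f$, let $g_y$ be a supergradient of $\phi_y$ at $q(B_y)$. If a deterministic scheme $f'$ uses only these columns and $g_{f'(i)}\le g_{f(i)}$ for all $i$, then $\Phi(f')\le\Phi(f)$.
\end{proposition}
\begin{proof}
The supergradients exist because $q(B_y)>0$. Summing their defining inequalities gives $\Phi(f')-\Phi(f)\le\sum_iq_i(g_{f'(i)}-g_{f(i)})\le0$.
\end{proof}

\subsection{Variations of the padding problem}

In \emph{per-object padding} (POP) the scheme must be deterministic. In \emph{per-request padding} (PRP) it may be randomized.

The ranges are \emph{monotone} if $(l_i)$ and $(r_i)$ are non-decreasing. Each window is then an interval $W_y=[a_y..b_y]$, and $(a_y)$ and $(b_y)$ are non-decreasing. All instances of the specification in~\cite{SPPP22} are monotone, including those in which several servers share their output sizes to protect their identities. If each file may grow by its own factor $c_i$, arbitrary ranges occur: take $z_y=y$, and give file $i$ size $l_i$ and factor $r_i/l_i$.

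\begin{specification}
\textbf{Input}: the frequencies, the output sizes and the ranges. \textbf{Desired output}: a POP or PRP scheme that minimizes $V$, or $\Phi$, or the pair $(V,\Phi)$.
\end{specification}

Pairs are added coordinatewise and compared lexicographically. Arithmetic operations, comparisons and evaluations of $\phi$ are exact and take unit time, and the weights $q_i$ are given.

\section{Algorithms (and proofs)}

Table~\ref{tab} lists the running times obtained in this paper. The present section treats a single objective, for POP with monotone ranges.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Problem & Earlier & Here\\
\hline
\multicolumn{3}{|c|}{Monotone ranges}\\
\hline
POP, Rényi-min & $O(nN)$ & $O(n)$\\
POP, Shannon & $O(N)$ & $O(n\log n)$\\
POP, order $\alpha$ & polynomial & $O(n\log n)$\\
POP, Rényi-then-bandwidth & heuristic & $O(N\log N)$\\
POP, Rényi-then-Shannon & heuristic & $O(N^2\log N)$\\
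\hline
\multicolumn{3}{|c|}{Arbitrary ranges, polynomially bounded integer data}\\
\hline
PRP, Rényi-then-bandwidth & heuristic & $N^{1+o(1)}$\\
POP, Rényi-min & $O(n^3)$ & $O(n^{2.9995})$\\
\hline
\end{tabular}
\caption{Earlier entries follow from~\cite{SPPP22,RR23,GJQ07,FJQS08}. The PRP bound uses a randomized algorithm.}
\label{tab}
\end{table}

\subsection{\texttt{LinPopRe}}

\texttt{PopRe} has a subproblem for each interval of files. The next observation shows that prefixes suffice.

\begin{observation}\label{obs:priority}
Let the ranges be monotone, and fix a strict ranking of a set of columns that meets every range. The scheme $f^*$ that sends each file to the best-ranked column in its range is non-decreasing.
\end{observation}
\begin{proof}
If $i<j$ and $f^*(i)>f^*(j)$, then
\[
l_i\le l_j\le f^*(j)<f^*(i)\le r_i\le r_j .
\]
Both columns are available to both files, so each outranks the other, which is impossible.
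\end{proof}

\begin{theorem}\label{thm:linear}
For monotone ranges, a POP scheme of minimum Rényi-min leakage can be found in $O(n)$ time.
\end{theorem}
\begin{proof}
Rank the columns used by an optimal scheme by decreasing height, breaking ties arbitrarily, and apply Observation~\ref{obs:priority}. Each file moves to a column at least as high as its old one, so no height increases. Hence some optimal scheme is non-decreasing. With Proposition~\ref{prop:cover}, it follows that we may minimize over partitions of $E$ into intervals, each contained in a window.

Put $\lambda_j=\min\{i:r_i\ge l_j\}$. These numbers are non-decreasing and can be computed in one scan. The interval $[i..j]$ lies in a window exactly when $i\ge\lambda_j$, and then it lies in $W_{l_j}$. So the optimum is $F(n)$, where $F(0)=0$ and
\[
F(j)=\min_{\lambda_j\le i\le j}\big(F(i-1)+\max(p_i,\dots,p_j)\big).
\]
The function $F$ is non-decreasing, since deleting the last file cannot make a partition more expensive.

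As in~\cite{JZZ22}, let $u_1<\dots<u_s=j$ be the files of $[\lambda_j..j]$ that are strictly more frequent than all later files up to $j$. Put $u_0=\lambda_j-1$. For $u_{t-1}<i\le u_t$, the maximum above equals $p_{u_t}$. Therefore
\[
F(j)=\min_{1\le t\le s}\big(F(u_{t-1})+p_{u_t}\big).
\]
When $j$ increases by one, the list $u_1,\dots,u_s$ loses some elements at each end and gains one at the back. The list of terms with $t\ge2$ likewise loses some terms at each end and gains at most one. Its other terms do not change. Store these terms in a double-ended queue that supports updates at both ends and minimum queries in constant amortized time~\cite{GT86}, and evaluate the term $t=1$ directly. There are $O(n)$ operations in total. Recording the minimizers gives the scheme.
\end{proof}

The bound is optimal, since the output has $n$ entries.

\subsection{\texttt{PopAlpha}}

We need a folklore data structure known as the Li Chao tree. We include a proof because we will use it with pairs and with partially defined functions.

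\begin{observation}\label{obs:envelope}
Fix $K$ sorted query points. Consider functions $x\mapsto c+(0,\psi(x))$ with $c\in\mathbb R^2$. Suppose that the $\psi$ are all linear, or are all translates $\psi_0(x-s)$ of one concave function $\psi_0$ on $[0,\infty)$. In $O(\log(K+1))$ time we can insert such a function, or find the minimum of the inserted functions at a query point where all of them are defined.
\end{observation}
\begin{proof}
Take two translates with shifts $s<s'$. For the purpose of comparison, declare the second to be strictly better at every $x<s'$. Compare translates with equal shifts by their vectors $c$. This gives a total preorder at every point. For $x\ge s'$, the difference $\psi_0(x-s')-\psi_0(x-s)$ is non-decreasing by concavity. Thus the query points at which one function is strictly better than another form a prefix or a suffix. The same holds for linear functions.

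Use a balanced search tree on the query points, with nodes created on demand and at most one function in each. A function inserted at an empty node stays there. At an occupied node, keep whichever function is better at the point of that node. The other can be strictly better in at most one of the two subtrees, which is identified by testing the extreme points. Insert it there, or discard it if there is no such subtree. By induction, a best function for any query point lies on the path from the root to that point.
\end{proof}

\begin{theorem}\label{thm:alpha}
For monotone ranges, a POP scheme minimizing a concave cost with $\beta=0$ can be found in $O(n\log n)$ time. This covers Shannon leakage and Arimoto's leakage of every finite positive order.
\end{theorem}
\begin{proof}
Rank the columns of an optimal scheme by increasing supergradient. Proposition~\ref{prop:tangent} and Observation~\ref{obs:priority} give a non-decreasing optimal scheme. With $Q_j=q([1..j])$, the optimum is therefore $F(n)$, where $F(0)=0$ and
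\[
F(j)=\min_{\lambda_j\le i\le j}\big(F(i-1)+\phi(Q_j-Q_{i-1})\big).
\]

Cut $E$ into segments starting at $s_1=1,s_2,\dots$, where $s_{t+1}$ is the least $j$ with $\lambda_j>s_t$. With $s_0=0$, every $j$ in segment $t$ satisfies $s_{t-1}<\lambda_j\le s_t$. Treat the segments in order, with two passes each. The first pass takes $j$ in decreasing order and handles the candidates $\lambda_j\le i<s_t$. The second takes $j$ in increasing order and handles $s_t\le i\le j$. In each pass the set of candidates only grows, and $F(i-1)$ is known when $i$ enters it. So Observation~\ref{obs:envelope} applies, with query points $Q_j$. Each index is inserted at most twice and queried at most twice.
\end{proof}

\section{Algorithms for further minimizations}

Non-decreasing schemes do not suffice for $(V,\Phi)$. Take four files of sizes $100,101,102,111$ with frequencies $\frac29,\frac39,\frac19,\frac39$. Use the same four output sizes and allow growth by a factor $1.1$. The first and last files cannot share a size, so $V\ge\frac59$. Equality holds exactly when two sizes are used and the second file is padded to $111$. Among these schemes, the only one of least bandwidth has outputs $102,111,102,111$.

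\subsection{The shape of optimal schemes}

A \emph{box} is a pair $\sigma=(u,y)$ with $u\in W_y$, so there are $N$ boxes. Its files are
\[
R(\sigma)=\{i\in W_y:p_i\le p_u\}.
\]
These are the files that column $y$ can accept at height $p_u$.

Let $f$ be any POP scheme that minimizes $V$. Let $y_1<\dots<y_k$ be the columns it uses, let $h_t$ be their heights, and put $R_t=\{i\in W_{y_t}:p_i\le h_t\}$. Call $t$ \emph{buried} if $1<t<k$ and $W_{y_{t-1}}$ meets $W_{y_{t+1}}$.

\begin{observation}\label{obs:shape}
For monotone ranges, the following hold.
\begin{enumerate}
\item[(a)] Each $R_t$ contains a file $u_t$ of frequency $h_t$ that lies in no other $R_s$. In particular, $R_t=R(u_t,y_t)$.
\item[(b)] We have $u_1<\dots<u_k$. Moreover $[1..u_1]\subseteq R_1$, $[u_k..n]\subseteq R_k$, and $[u_t..u_{t+1}]\subseteq R_t\cup R_{t+1}$.
\item[(c)] If $t$ is buried, then $h_t>\max(h_{t-1},h_{t+1})$. Hence no two consecutive indices are buried.
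\item[(d)] If $t\ge s+2$ and $W_{y_s}$ meets $W_{y_t}$, then $t=s+2$, the index $s+1$ is buried, and $R_s\cap R_t\subseteq R_{s+1}$.
\end{enumerate}
\end{observation}
\begin{proof}
(a) Otherwise we could move every file of frequency $h_t$ out of column $y_t$ without raising another height. This would decrease $V$.

(b) Let $f^*$ be the non-decreasing scheme obtained from $f$ in the proof of Theorem~\ref{thm:linear}. If $f^*(i)=y_t$, then $i\in R_t$. So $f^*(u_t)=y_t$ by (a), and the claims follow.

(c) By symmetry it suffices to rule out $h_t\le h_{t-1}$. The two neighboring windows meet, so their union contains $W_{y_t}$. Move every file of column $y_t$ to $y_{t-1}$ or $y_{t+1}$. The height of $y_{t-1}$ is unchanged, and that of $y_{t+1}$ becomes at most $\max(h_t,h_{t+1})$. Thus $V$ drops by at least $\min(h_t,h_{t+1})>0$, a contradiction.

(d) A file in both windows lies in every window between them. So all indices strictly between $s$ and $t$ are buried, and (c) gives $t=s+2$. The inclusion follows from $h_{s+1}>h_s$.
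\end{proof}

\subsection{Average padding minimization}

Average padding and bandwidth differ by a constant, so we minimize bandwidth.

\subsubsection{Per-object padding}

For a box $\sigma=(u,y)$, put $U(\sigma)=[1..u]\cup R(\sigma)$. Let $v(\sigma)$ be the first file outside $U(\sigma)$, or $n+1$ if there is none. Then
\begin{equation}\label{eq:spill}
i\in U(\sigma),\ i>v(\sigma)\ \Longrightarrow\ i\le b_y,\ p_i<p_{v(\sigma)}.
\end{equation}
Indeed, $u<v(\sigma)<i$ forces $i\in R(\sigma)$ and $v(\sigma)\in W_y\setminus R(\sigma)$.

Form an acyclic graph on the boxes and a source $\sigma_0$. The source has column $0$, $U(\sigma_0)=\emptyset$ and $v(\sigma_0)=1$. There is an arc from $\sigma$, with column $y$, to $\sigma'=(u',y')$ if
\[
y<y',\qquad v(\sigma)\le u',\qquad [v(\sigma)..u']\subseteq R(\sigma').
\]
Its cost is $\big(p_{u'},\,z_{y'}(p(U(\sigma'))-p(U(\sigma)))\big)$. A path from the source is \emph{complete} if it ends at a box with $U(\sigma)=E$.

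\begin{observation}\label{obs:path}
Let the ranges be monotone and let $\Phi$ be bandwidth. The least cost of a complete path equals the least value of $(V,\Phi)$ over POP schemes.
\end{observation}
\begin{proof}
Consider an arc from $\sigma$ to $\sigma'$. By~\eqref{eq:spill}, a file $i\in U(\sigma)$ with $i>u'$ satisfies $i\le b_y\le b_{y'}$ and $p_i<p_{v(\sigma)}\le p_{u'}$. So $U(\sigma)\subseteq U(\sigma')$. The arc condition also gives $U(\sigma')\setminus U(\sigma)\subseteq R(\sigma')$. Along a complete path, sending each such difference to column $y'$ defines a scheme that costs at most as much as the path.

Conversely, let $f$ minimize $(V,\Phi)$ and apply Observation~\ref{obs:shape}. Put $\sigma_t=(u_t,y_t)$. We claim that
\[
U(\sigma_t)=R_1\cup\dots\cup R_t .
\]
The inclusion $\subseteq$ follows from (b). For the reverse inclusion, let $i\in R_s$ with $s<t$ and $i>u_t$. Then $u_s<u_t<i$, so $u_t\in W_{y_s}\setminus R_s$. Hence $p_i\le h_s<h_t$. Also $u_t<i\le b_{y_s}\le b_{y_t}$, so $i\in R_t$.

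By (b), there is an arc from $\sigma_0$ to $\sigma_1$. For $1\le t<k$, let $v=v(\sigma_t)$. The claim and (a) give $u_t<v\le u_{t+1}$. By (b), the files of $[v..u_{t+1}]$ outside $U(\sigma_t)$ lie in $R_{t+1}$. They include both endpoints, so the whole interval lies in $W_{y_{t+1}}$. Its remaining files are less frequent than $v$ by~\eqref{eq:spill}, so they too lie in $R_{t+1}$. Thus $\sigma_0,\dots,\sigma_k$ is a complete path.

The first coordinate of its cost is $V(f)$. The second is the bandwidth obtained by sending each file $i$ to the first $y_t$ with $i\in R_t$, which is at most $\Phi(f)$.
\end{proof}

\begin{theorem}\label{thm:band}
For monotone ranges, a scheme of least bandwidth among all POP schemes of minimum Rényi-min leakage can be found in $O(N\log N)$ time.
\end{theorem}
\begin{proof}
We compute the distances $C(\sigma)$ from the source without listing the arcs. Let $\operatorname{prev}(u)$ and $\operatorname{next}(u)$ be the nearest strictly more frequent files before and after $u$, or $0$ and $n+1$ if there are none. A stack computes them all in $O(n)$ time. We have $v(u,y)=\min(\operatorname{next}(u),b_y+1)$.

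Process the columns $y$ in increasing order. For each file $v$, use Observation~\ref{obs:envelope}, with query points $z_1,\dots,z_m$, to maintain
\[
T_v(x)=\min_{\sigma:\,v(\sigma)=v}\big(C(\sigma)-(0,\,x\,p(U(\sigma)))\big).
\]
Here $\sigma$ ranges over the source and the reachable boxes of earlier columns, and an empty minimum is infinite. By the definition of the arcs,
\[
C(u,y)=\big(p_u,\,z_y\,p(U(u,y))\big)+\min_v T_v(z_y),
\]
where $\max(a_y,\operatorname{prev}(u)+1)\le v\le u$.

For column $y$, first evaluate $T_v(z_y)$ for all $v\in W_y$ and build a range-minimum tree on the results. Next compute $p(U(u,y))$ for all $u\in W_y$. It equals $p([1..u])$ plus the sum of those $p_i\le p_u$ with $u<i\le b_y$. One right-to-left scan of $W_y$, with a search tree ordered by frequency, gives these sums. Finally compute all $C(u,y)$ and insert the new linear functions.

This takes $O(|W_y|\log N)$ time, and $\sum_y|W_y|=N$. A cheapest complete path gives the scheme by Observation~\ref{obs:path}.
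\end{proof}

\subsubsection{Per-request padding}

The heuristic \texttt{PrpReBa} of~\cite{SPPP22} fixes the column maxima of one optimal joint distribution and fills each row from the left. We keep this filling rule and optimize the maxima as well.

\begin{theorem}\label{thm:prp}
For arbitrary ranges, a scheme of least bandwidth among all PRP schemes of minimum Rényi-min leakage can be found with one minimum-cost flow computation and one shortest path computation, each on $O(N)$ arcs. If the sizes are integers bounded by $N^{O(1)}$ and the frequencies are given in proportion to such integers, this takes $N^{1+o(1)}$ time with high probability.
\end{theorem}
\begin{proof}
Given a scheme, let $H_y=\sum_{j\le y}\max_ip_i\mathbb P(f(i)=j)$. Then $V(f)=H_m-H_0$ and
\begin{equation}\label{eq:diff}
H_y-H_{y-1}\ge0,\qquad H_{r_i}-H_{l_i-1}\ge p_i .
\end{equation}
Moreover, for $l_i\le y<r_i$,
\begin{equation}\label{eq:tail}
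p_i\,\mathbb P(f(i)>y)\ge(p_i-H_y+H_{l_i-1})^+ .
\end{equation}
Conversely, let $H$ satisfy~\eqref{eq:diff}. Distribute each $p_i$ over its range from left to right, putting as much as possible, up to $H_y-H_{y-1}$, in column $y$. The resulting scheme has $V\le H_m-H_0$ and attains equality in~\eqref{eq:tail}.

The minimum $V^*$ of $V$ is therefore the least value of $H_m-H_0$ under~\eqref{eq:diff}. The textbook recurrence for weighted interval scheduling finds it in $O(n+m)$ time: put $H_0=0$ and take each $H_y$ in turn as small as~\eqref{eq:diff} allows. Up to the constant $\sum_ip_iz_{l_i}$, the least bandwidth of an optimal scheme is then the minimum of
\[
\sum_i\sum_{y=l_i}^{r_i-1}(z_{y+1}-z_y)(p_i-H_y+H_{l_i-1})^+
\]
subject to~\eqref{eq:diff} and $H_0-H_m\ge-V^*$.

This has the form $\min_H\sum_e\kappa_e(d_e-H_b+H_a)^+$ over $O(N)$ arcs $e=(a,b)$, with $\kappa_e=\infty$ for the constraints. Its linear programming dual maximizes $\sum_ed_e\xi_e$ over circulations with $0\le\xi_e\le\kappa_e$. The constraints are feasible, so no cycle of infinite-capacity arcs has positive gain. By cycle decomposition, an optimal circulation can thus be found with these capacities capped at the sum of the finite ones.

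Given an optimal $\xi$, complementary slackness for the original capacities describes the optimal $H$. It requires $H_b-H_a\ge d_e$ when $\xi_e<\kappa_e$, and $H_b-H_a\le d_e$ when $\xi_e>0$. One shortest path computation, with negative lengths allowed, solves this system. On $M$ arcs with polynomially bounded integer data, both computations take $M^{1+o(1)}$ time with high probability~\cite{CKL22}.
\end{proof}

\subsection{Shannon leakage minimization}

For bandwidth, every file prefers the leftmost column that accepts it. For a general concave cost, a column can lose files to both of its neighbors, and those neighbors can also compete with each other. We leave such a middle column out of the search and recover its files as those that its neighbors miss.

For boxes $\sigma=(u,y)$ and $\sigma'=(u',y')$ with $u<u'$ and $y<y'$, define their \emph{gap} as
\[
[u..u']\setminus(R(\sigma)\cup R(\sigma')).
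\]
A \emph{link} is such a pair whose gap, possibly empty, lies in a window, together with a choice of one of the two boxes as the \emph{winner}. The loser \emph{gives up} the files of $R(\sigma)\cap R(\sigma')$. The winner gives up nothing.

A \emph{chain} is a sequence of boxes $\sigma_t=(u_t,y_t)$, $1\le t\le k$, with a link between each two consecutive ones, such that:
\begin{enumerate}
\item[(i)] $[1..u_1]\subseteq R(\sigma_1)$ and $[u_k..n]\subseteq R(\sigma_k)$;
\item[(ii)] if $1<t<k$ and $\sigma_t$ loses both links, then $b_{y_{t-1}}<a_{y_{t+1}}$.
\end{enumerate}
Let $s_t^-$ and $s_t^+$ be the $q$-weights that $\sigma_t$ gives up in its left and right links, or $0$ for a missing link. The box $\sigma_t$ pays
\[
\big(p_{u_t},\ \phi_{y_t}(q(R(\sigma_t))-s_t^--s_t^+)\big).
\]
By (ii), the two sets it gives up are disjoint. So the argument of $\phi_{y_t}$ is the weight of the files that it keeps. A nonempty gap $G$ pays $(\max_{i\in G}p_i,\ \phi_y(q(G)))$, where $y=l_{\max G}$ is the first column whose window contains $G$. The cost of the chain is the sum of these payments.

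\begin{observation}\label{obs:chain}
For monotone ranges and any concave cost $\Phi$, the least cost of a chain equals the least value of $(V,\Phi)$ over POP schemes.
\end{observation}
\begin{proof}
In a chain, every file lies in a box or a gap. If a box gives up a file, the winner of that link also contains the file. Keep passing to the winner in this way. No link can be crossed in both directions, so we reach a box that keeps the file. Thus the kept sets and the gaps form a cover. Proposition~\ref{prop:cover} gives a scheme that costs at most as much as the chain.

Conversely, let $f$ minimize $(V,\Phi)$ and apply Observation~\ref{obs:shape}. Rank the indices $t$ by increasing supergradient $g_{y_t}$, breaking ties arbitrarily. Send each file $i$ to the column $y_t$ of the best-ranked $t$ with $i\in R_t$, and let $B'_t$ be the set sent to $y_t$. By (a), $u_t\in B'_t$, so the heights are unchanged. By Proposition~\ref{prop:tangent}, the new scheme also minimizes $(V,\Phi)$.

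Call $t$ a \emph{filler} if it is buried and ranked below both $t-1$ and $t+1$. Delete the fillers. The indices $1$ and $k$ survive, and by (c) no two consecutive indices are deleted. Link the boxes $(u_t,y_t)$ of consecutive survivors, with the better-ranked one as winner. We check that this is a chain that costs at most as much as the new scheme.

\emph{Gaps.} If $t$ and $t+1$ both survive, their gap is empty by (b). Now let $t$ be a filler. Its neighbors are not buried, so by (d) the only other sets that $R_t$ can meet are $R_{t-1}$ and $R_{t+1}$. Hence
\[
B'_t=R_t\setminus(R_{t-1}\cup R_{t+1}),
\]
and the files of $B'_t$ lie in no other $R_s$. By (b), they therefore lie in $[u_{t-1}..u_{t+1}]$, and this interval is contained in $R_{t-1}\cup R_t\cup R_{t+1}$. So the gap between $t-1$ and $t+1$ is exactly $B'_t$. It lies in $W_{y_t}$. Since $\phi_y$ is non-decreasing in $y$, it pays at most $(h_t,\phi_{y_t}(q(B'_t)))$.

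\emph{Conditions.} Condition (i) is part of (b). Suppose that a survivor $t$ loses both links and that the windows of its two surviving neighbors meet. By (d), these neighbors are $t-1$ and $t+1$, and $t$ is buried. Then $t$ is a filler, a contradiction. This proves (ii).

\emph{Kept sets.} A survivor $t$ keeps all of $B'_t$, because it gives up files only to better-ranked indices. Let $i\in R_t\setminus B'_t$. Then $i\in R_s$ for some $s$ ranked above $t$. By symmetry assume $s>t$, so that $s\le t+2$ by (d). There are three cases.
\begin{itemize}
\item If $s=t+1$, then $s$ outranks $t$ and is not a filler. So $t$ gives up $i$ to $s$.
\item If $s=t+2$ and $t+1$ is a filler, then $s$ is the next survivor. Again $t$ gives up $i$ to $s$.
\item Otherwise $s=t+2$, and $t+1$ is buried but is not a filler. It outranks $t$ or $t+2$, and in either case it outranks $t$. By (d), $i\in R_{t+1}$, so $t$ gives up $i$ to $t+1$.
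\end{itemize}
Thus $t$ keeps exactly $B'_t$ and pays $(h_t,\phi_{y_t}(q(B'_t)))$.
\end{proof}

\begin{theorem}\label{thm:shannon}
For monotone ranges and any concave cost $\Phi$, a scheme minimizing $\Phi$ among all POP schemes of minimum Rényi-min leakage can be found in $O(N^2\log N)$ time. In particular, this holds for Shannon leakage, and for any non-negative combination of Shannon leakage and bandwidth.
\end{theorem}
\begin{proof}
We find a cheapest chain. There are $O(N^2)$ candidate links, and we first show how to evaluate each in constant time.

For each threshold $\theta\in\{0,p_1,\dots,p_n\}$, tabulate the prefix sums of $q$ over the files with $p_i>\theta$, and the nearest such file on each side of every position. Also tabulate the largest frequency in every interval. This takes $O(n^2)$ time. A box, or the intersection of two boxes, consists of the files of an interval whose frequency is at most a threshold. Cutting $[u..u']$ after $b_y$ and before $a_{y'}$ splits a gap into at most three sets, each consisting of the files of an interval whose frequency exceeds a threshold. So the tables give all the required weights. They also give the first file, last file and largest frequency of each gap. A nonempty gap $G$ lies in a window exactly when $l_{\max G}\le r_{\min G}$.

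Give a box $\sigma=(u,y)$ a dummy incoming link if $[1..u]\subseteq R(\sigma)$, and a dummy outgoing link if $[u..n]\subseteq R(\sigma)$. Dummy links have empty gaps and are won by $\sigma$. For a link $e$, consider the sequences of links that start with a dummy incoming link, end with $e$, and obey (ii). Let $C(e)$ be the least total payment of such a sequence, up to and including the gap of $e$. Thus $C=0$ on dummy incoming links, and the answer is the least value of $C$ on a dummy outgoing link.

Process the boxes $\sigma=(u,y)$ in increasing order of $u$. Let $s_e$ be the weight that $\sigma$ gives up in a link $e$. For an outgoing link $e'$, put $x_{e'}=q(R(\sigma))-s_{e'}$. Then $C(e')$ is the payment of the gap of $e'$ plus
\[
\min_e\big(C(e)+(p_u,\ \phi_y(x_{e'}-s_e))\big),
\]
where $e$ ranges over the incoming links compatible with $e'$ under (ii).

Give an incoming link from column $y^-$ the key $b_{y^-}$ if $\sigma$ loses it, and $0$ otherwise. Give an outgoing link to column $y^+$ the key $a_{y^+}$ if $\sigma$ loses it, and $n+1$ otherwise. Two links are compatible exactly when the incoming key is smaller than the outgoing key, and then $x_{e'}\ge s_e$.

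Sweep the links at $\sigma$ by increasing key, taking outgoing links first in a tie. Each incoming link with finite $C(e)$ inserts a translate of $\phi_y$, and each outgoing link makes one query. By Observation~\ref{obs:envelope}, each step takes $O(\log N)$ time. Every link is handled at no more than two boxes, which gives the bound. The recorded minimizers give a cheapest chain, and Observation~\ref{obs:chain} gives the scheme.
\end{proof}

\section{Generalization to arbitrary ranges}\label{sec:general}

We return to minimizing $V$ over POP schemes, now without monotonicity. Scaling the frequencies does not affect the problem, so in this section they need not sum to one.

\subsection{A subcubic algorithm}

The min-plus product of matrices $A$ and $B$ has entries $\min_k(A_{ak}+B_{kb})$. Alman and Vassilevska Williams~\cite{AV26} solve all-pairs shortest paths on directed $s$-vertex graphs with polynomially bounded integer weights deterministically in $O(s^{2.9995})$ time. Applied to a graph with three layers, this computes the min-plus product of two $s\times s$ matrices with such entries.

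\begin{theorem}\label{thm:general}
If $s\times s$ min-plus products take $O(s^\mu)$ time, where $\mu>2$, then for arbitrary ranges a POP scheme of minimum Rényi-min leakage can be found in $O(n^\mu)$ time. For integer frequencies bounded by $n^{O(1)}$, it can be found in $O(n^{2.9995})$ time.
\end{theorem}
\begin{proof}
Each used column can be moved to the largest $l_i$ among its files. We may therefore keep only the left endpoints and assume $m\le n$.

For $0\le a<b\le m+1$, consider the files with $a<l_i$ and $r_i<b$. Let $D(a,b)$ be their optimum, and let $w(a,b)$ be their largest frequency, or $0$ if there are none. The table $w$ takes $O(n^2)$ time to compute. We have $D(a,a+1)=0$, and otherwise
\begin{equation}\label{eq:tri}
D(a,b)=w(a,b)+\min_{a<k<b}\big(D(a,k)+D(k,b)\big).
\end{equation}
For $\le$, send to $k$ every file whose range contains $k$. For $\ge$, let $k$ be the column of a most frequent file in an optimal scheme. This is essentially the recurrence of~\cite{FJQS08,SPPP22}. What matters here is that $k$ need not be restricted to the range of a particular file, so Valiant's recursion~\cite{Val75} applies. We recall it.

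Add unused columns until the number of indices is a power of two. The procedure $\mathrm{Join}(I,J)$ takes index intervals $I<J$ of equal length $s$ and computes $D$ on $I\times J$. It assumes that $D$ is known inside $I$ and inside $J$. It also assumes that, on $I\times J$, the minimum in~\eqref{eq:tri} has been taken over all $k$ strictly between $I$ and $J$.

The case $s=1$ is immediate. Otherwise split the intervals into halves $I_1<I_2$ and $J_1<J_2$. Recurse on $(I_2,J_1)$, $(I_1,J_1)$, $(I_2,J_2)$ and $(I_1,J_2)$, in this order. Before a call involving $I_1$, account for $k\in I_2$. Before a call involving $J_2$, account for $k\in J_1$. These updates are four min-plus products of blocks that are already known. So the time satisfies $T(s)=4T(s/2)+O(s^\mu)$, which gives $T(s)=O(s^\mu)$.

Solving the two halves of the index set recursively and joining them computes $D$ in $O(n^\mu)$ time. Retracing~\eqref{eq:tri} gives the scheme in $O(n^2)$ time.

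For the last claim, multiply blocks of side at most $\sqrt n$ naively, at a total cost of $O(n^{2.5})$. In larger blocks the entries are polynomial in the side length, so~\cite{AV26} applies.
\end{proof}

\subsection{A reduction from minimum-weight clique}

Call a function $w:[0..L-1]^2\to\mathbb Z_{\ge0}$ a \emph{staircase} if it is non-increasing in its first argument and non-decreasing in its second. It has \emph{size} $\rho$ if it is given by a partition of its domain into $\rho$ rectangles on which it is constant. Two pairs $(s,t)$ and $(s',t')$ \emph{cross} if $s<s'<t<t'$ or $s'<s<t'<t$.

\begin{observation}\label{obs:csp}
Fix $K$. Take a non-crossing set of pairs $s<t$ in $[1..K]$, with staircases $w_{st}$ of total size $\rho\ge1$. Put $\Gamma=1+\sum\max w_{st}$. In $O(\rho)$ time we can build a POP instance, with $O(\rho)$ files and integer frequencies $O(\Gamma)$, whose optimum is a known constant plus
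\[
\min_{x_1,\dots,x_K}\sum w_{st}(x_s,x_t).
\]
\end{observation}
\begin{proof}
Insert unused variables so that every pair has $t-s\ge2$. Add pairs with zero functions until the set consists of $(1,K)$ and the diagonals of a triangulation of the convex polygon $1,\dots,K$. Each pair $(s,t)$ then has an \emph{apex} $o$, the vertex with $s<o<t$ that forms a triangle with it. Every vertex other than $1$ and $K$ is the apex of exactly one pair. Put $d_o=t-s$ and $d_1=d_K=K$. Since the pairs do not cross, $d_s,d_t>d_o$, while $d_g<d_o$ for every other $g\ne o$ between $s$ and $t$.

The columns are the pairs $(g,x)\in[1..K]\times[0..L-1]$ in lexicographic order. For each $g$, create a \emph{guard} file with range $\{g\}\times[0..L-1]$ and frequency $\Gamma d_g$.

For each rectangle of $w_{st}$, let $\omega$ be its value. Let $(a,b)$ be its corner with largest first coordinate and smallest second coordinate. Create a file of frequency $\Gamma d_o+\omega$ whose range consists of the columns strictly between $(s,a)$ and $(t,b)$. This range misses both $(s,x_s)$ and $(t,x_t)$ exactly when $x_s\le a$ and $x_t\ge b$. In that case call the file \emph{exposed} by $x$. Since $w_{st}$ is a staircase, the largest $\omega$ among its exposed files is $w_{st}(x_s,x_t)$.

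Given $x$, send guard $g$ to $(g,x_g)$ and the exposed files of $(s,t)$ to $(o,x_o)$. Send the other files of $(s,t)$ to $(s,x_s)$ or $(t,x_t)$, where the guards are more frequent. This scheme has
\begin{equation}\label{eq:csp}
V=\Gamma\sum_gd_g+\sum w_{st}(x_s,x_t).
\end{equation}
In particular, the optimum is less than $\Gamma\sum_gd_g+\Gamma$.

Conversely, take an optimal scheme and let $(g,x_g)$ be the column of guard $g$. By the last bound, this column has height less than $\Gamma(d_g+1)$, and every column without a guard has height less than $\Gamma$. So the exposed files of $(s,t)$ can only be in column $(o,x_o)$. Hence $V$ is at least the right side of~\eqref{eq:csp}.
\end{proof}

Although staircases are monotone, a small one can enforce any permutation, up to a linear term.

\begin{observation}\label{obs:perm}
Let $\pi$ be a permutation of $[0..L-1]$, and let $\iota$ map $[0..L-1]$ to $[0..\Delta-1]$. In $O(L\log L)$ time we can build a staircase $w$ of size $O(L)$ such that $w(x,x')-\Delta(x'-x+L)$ equals $\iota(x)$ if $x'=\pi(x)$, and is at least $\Delta$ otherwise.
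\end{observation}
\begin{proof}
Put $c(s)=\Delta(\pi(s)-s+L)+\iota(s)$ and
\[
w(x,x')=\min\big(\{2\Delta L\}\cup\{c(s):s\le x,\ \pi(s)\ge x'\}\big).
\]
This is a staircase. Each $s$ in the minimum has $\pi(s)-s\ge x'-x$, with equality only if $(s,\pi(s))=(x,x')$. Also $2L\ge(x'-x+L)+1$. The stated values follow.

Start from a constant row $2\Delta L$. Row $x$ arises from the previous row by writing $c(x)$ over the entries with $x'\le\pi(x)$ that exceed $c(x)$. These entries form an interval. Keep the constant pieces of the current row in a search tree. Each step removes some pieces and creates at most three. Each piece, over its lifetime, sweeps out one rectangle.
\end{proof}

\begin{theorem}\label{thm:clique}
Fix $k\ge2$. Take a complete $3k$-partite graph with $\nu\ge2$ vertices in each part and integer edge weights in $[0..M]$, where $M\ge1$. In $O(\nu^k\log\nu)$ time we can build a POP instance with arbitrary ranges, $O(\nu^k)$ files and integer frequencies $O(M\nu^{k+1})$, whose optimum is a known constant plus the minimum weight of a $3k$-clique.
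\end{theorem}
\begin{proof}
Number the vertices of each part from $0$ to $\nu-1$. A clique is then a triple $A,B,C$ of $k$-tuples of digits. Put $L=\nu^k$ and $J=2k^2$.

Give each tuple a run of $J$ consecutive variables, with an extra dummy variable at each end. Place the runs in the order $A,B,C$. Match the second half of the run of $A$ with the first half of that of $B$. Match the second half for $B$ with the first half for $C$, and the first half for $A$ with the second half for $C$. Make each matching nested, so that no two pairs cross.

Assign the $k^2$ pairs between two runs bijectively to the $k^2$ pairs of coordinates of the two tuples. Each variable encodes its tuple as a number in base $\nu$, with its assigned coordinate as the leading digit. For variables in the matching between $A$ and $C$, replace each digit $d$ by $\nu-1-d$. An assignment is \emph{consistent} if, within each run, all $J$ variables encode the same tuple.

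Let $\tau(x)$ be the leading digit of $x$. Give each matched pair the function
\[
\operatorname{wt}(x,x')+M(\tau(x')-\tau(x)+\nu),
\]
where $\operatorname{wt}$ is the weight of the edge named by the two leading digits. This is a staircase of size $\nu^2\le L$. Write $\Sigma_A,\Sigma_B,\Sigma_C$ for the digit sums of the tuples. In a consistent assignment, the terms $\tau(x')-\tau(x)$ add up to
\[
k(\Sigma_B-\Sigma_A)+k(\Sigma_C-\Sigma_B)+k(\Sigma_A-\Sigma_C)=0 .
\]

Now put $\Delta=3k^2M\nu+\binom{3k}{2}M+1$. Consider a run $x_1,\dots,x_J$ with dummies $x_0$ and $x_{J+1}$. For $1\le j<J$, apply Observation~\ref{obs:perm} to $(x_j,x_{j+1})$, where $\pi$ converts the first encoding into the second. For $j=1$, let $\iota$ be the weight of the edges inside the encoded tuple. For the other $j$, let $\iota=0$. Give $(x_0,x_1)$ the staircase $\Delta x_1$, and give $(x_J,x_{J+1})$ the staircase $\Delta(L-x_J)$. These adjacent pairs cross nothing, and the linear terms of the run telescope to $\Delta JL$.

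A consistent assignment therefore has total value $3\Delta JL+3k^2M\nu$ plus the weight of its clique. This is less than $3\Delta JL+\Delta$. Every inconsistent assignment has value at least $3\Delta JL+\Delta$. Observation~\ref{obs:csp} completes the construction, with $\rho=O(L)$ and $\Gamma=O(\Delta L)$.
\end{proof}

Thus an $O(n^\gamma)$ algorithm for arbitrary ranges, with $\gamma>1$, would find minimum-weight $3k$-cliques in $O(\nu^{\gamma k})$ time. This is the bound that the method of~\cite{NP85} obtains from min-plus products of exponent $\gamma$. An exponent $\gamma<2$ would beat that method even if matrix products took quadratic time. Theorem~\ref{thm:clique} is a reduction, and we do not claim an unconditional lower bound.

\section{Future Work}

The bound $O(N^2\log N)$ for Shannon tie-breaking is too large for big catalogues, and we do not know whether it can be made nearly linear in $N$. Our deterministic tie-breaking algorithms rely on Observation~\ref{obs:shape} and do not cover arbitrary ranges. We have not treated Shannon tie-breaking for randomized schemes. Finally, the algorithms have not been implemented, so a comparison on the datasets of~\cite{RR23,SPPP22} remains to be done.

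\section{Conclusion}

Under monotone constraints and with unit-cost arithmetic, a per-object scheme of minimum Rényi-min leakage can be computed in linear time. In every such optimal scheme, each column in use interacts only with the two nearest ones on each side. This makes it possible to choose exactly, in polynomial time, the optimal scheme of least bandwidth or least Shannon leakage. Without monotonicity, the per-object problem reduces to min-plus products and can encode minimum-weight clique.

\end{document}
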